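# A Short Proof of the Error Bound for Networked Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized total variation (GTV) minimization trains one model per node of a graph while penalizing differences between neighbouring models. SarcheshmehPour, Tian, Zhang and Jung bounded the distance from its solutions to those of an oracle that knows the clusters of the graph. Our main contribution is a proof of their theorem that consists of two chains of elementary inequalities. It adds the sampling condition to a single consequence of optimality, with weights borrowed from compressed sensing, and completes a square. No cone condition or preliminary bound on the training set is needed. The proof also improves the bound by the factor $2L/(L-1)$, where $L>1$ is the constant in the sampling condition. An example shows that the improved bound is optimal up to an absolute constant.

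## 1 Introduction

In federated learning, a single device often holds too little data to train a good model. If a similarity graph between the devices is available, each device can borrow information from its neighbours. GTV minimization does this by charging a penalty for every edge whose endpoints use different model weights [1]. It includes the network Lasso (nLasso) [2].

The main theorem of SarcheshmehPour et al. [1, Thm. 1] quantifies how well this works. For strongly convex local losses and a well-placed training set, it shows that GTV minimization comes close to an oracle that pools the data within each true cluster. This paper gives a simpler proof of that theorem.

### 1.1 Related Work

The only earlier proof of the theorem that we know of is in [1, App. A]. It first uses optimality and convexity to confine the error to an approximate cone. The sampling condition then bounds the error on the cluster boundaries by the error on the training set. A second use of optimality, now with strong convexity, gives a quadratic inequality for the error on the training set. This inequality is solved, and the result is substituted into the earlier estimates.

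Related nLasso bounds cover absolute error loss [3, 4] and exponential families with random noise [5]. The sampling condition is a variant of the network compatibility condition used in those papers. Later work by the authors of [1] analyzes GTV minimization under different hypotheses, by constructing a primal-dual optimal pair [6].

The tools behind our proof come from sparse recovery. The sampling condition has the form of the robust null space property, and our weights in (9) are those underlying Foucart and Rauhut's characterization of that property [7, Thm. 4.20], with $\rho=1/L$. Conditions of this type have been applied to Lasso-type estimators in [8, 9, 10]. Absorbing a linear error term into the quadratic growth of the loss is standard in Lasso theory [11, Ch. 6], and also in the analysis of $\ell_1$ regularization by variational inequalities [12]. We claim neither device as new. Our observation is that together they make the intermediate estimates of [1] unnecessary. The proofs below use no result from these works.

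### 1.2 Contribution

- We prove [1, Thm. 1] in full, with a smaller bound, using optimality once and each assumption once (Theorem 1). The cone inequality, the boundary estimate and the training-set estimate [1, Eqs. (26), (32), (33)] all disappear.
- The same proof covers arbitrary regularization parameters and inexact solutions (Corollary 2).
- Independently of that proof, we show that the new bound is tight within a factor of 24 (Proposition 3).

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm and $\mathbf I$ for the identity matrix. For symmetric matrices, $\mathbf A\succeq\mathbf B$ means that $\mathbf A-\mathbf B$ is positive semi-definite. The constants $C,U,K,L,M$ have the same meaning as in [1].

## 2 Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite undirected graph, called the empirical graph, with edge weights $A_{ij}>0$. Data are available on a training set $\mathcal M\subseteq\mathcal V$ of $M\ge1$ nodes.

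### 2.1 Networked Models

Networked weights $\mathbf w$ consist of one vector $\mathbf w^{(i)}\in\mathbb R^n$ per node. Each node has a local loss $\mathcal L^{(i)}:\mathbb R^n\to\mathbb R$. The training error of $\mathbf w$ and its size on the training set are

$$
f(\mathbf w):=\sum_{i\in\mathcal M}\mathcal L^{(i)}(\mathbf w^{(i)}),\qquad
\|\mathbf w\|_{\mathcal M}:=\Big(\sum_{i\in\mathcal M}\|\mathbf w^{(i)}\|_2^2\Big)^{1/2}. \tag{1}
$$

### 2.2 Generalized Total Variation Minimization

As in [1, Thm. 1], the penalty function $\phi$ is an arbitrary norm on $\mathbb R^n$. For an edge set $\mathcal S\subseteq\mathcal E$, define

$$
\|\mathbf w\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}A_{ij}\,\phi(\mathbf w^{(j)}-\mathbf w^{(i)}),\qquad
\|\mathbf w\|_{\rm GTV}:=\|\mathbf w\|_{\mathcal E}. \tag{2}
$$

GTV minimization with parameter $\lambda>0$ is the problem

$$
\hat{\mathbf w}\in\arg\min_{\mathbf w}\; f(\mathbf w)+\lambda\|\mathbf w\|_{\rm GTV}. \tag{3}
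$$

## 3 Statistical Aspects

We work under the three assumptions of [1], except that we do not need the requirement $C>1$ imposed there.

**Assumption 1 (Smooth and Convex Loss).** *Every local loss is twice continuously differentiable and, for some $C>0$,*

$$
\nabla^2\mathcal L^{(i)}(\mathbf v)\succeq 2C\,\mathbf I\qquad\text{for all } \mathbf v\in\mathbb R^n,\ i\in\mathcal V. \tag{4}
$$

Fix a partition $\mathcal P$ of $\mathcal V$ into clusters, and let $\partial\mathcal P$ be the set of edges joining different clusters. The oracle weights $\bar{\mathbf w}$ are constant on each cluster $\mathcal C\in\mathcal P$ and are given by

$$
\bar{\mathbf w}^{(i)}:=\arg\min_{\mathbf v\in\mathbb R^n}\sum_{j\in\mathcal C}\mathcal L^{(j)}(\mathbf v)\qquad\text{for } i\in\mathcal C. \tag{5}
$$

**Assumption 2 (Clustering).** *For some $U>0$,*

$$
\|\nabla\mathcal L^{(i)}(\bar{\mathbf w}^{(i)})\|_2\le U\qquad\text{for all } i\in\mathcal V. \tag{6}
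$$

Positivity of $U$ is implicit in [1], which requires $\lambda>0$ and takes $\lambda$ proportional to $U$.

**Assumption 3 (Sampling Condition).** *For some $L>1$ and $K>0$, all networked weights $\mathbf w$ satisfy*

$$
L\|\mathbf w\|_{\partial\mathcal P}\le K\|\mathbf w\|_{\mathcal M}+\|\mathbf w\|_{\mathcal E\setminus\partial\mathcal P}. \tag{7}
$$

**Theorem 1.** *Under Assumptions 1–3, every solution $\hat{\mathbf w}$ of (3) with $\lambda=UL\sqrt M/K$ satisfies*

$$
\|\hat{\mathbf w}-\bar{\mathbf w}\|_{\rm GTV}\;\le\;\frac{4UK\sqrt M}{C(L-1)}\;\le\;\frac{8ULK\sqrt M}{C(L-1)^2}. \tag{8}
$$

The right-most expression is the bound of [1, Thm. 1]. The complete proof is in Appendix A.

To see the idea, let $a$ and $b$ be the variation of the error $\hat{\mathbf w}-\bar{\mathbf w}$ between and within clusters. The sampling condition bounds $La-b$, and optimality bounds $b-a$. The total variation $a+b$ is a positive combination of the two:

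$$
(L-1)(a+b)=2(La-b)+(L+1)(b-a). \tag{9}
$$

The resulting upper bound is a concave quadratic in the size of the error on the training set. We take its maximum, so that size never has to be estimated.

An iterative solver returns only an approximate solution of (3), and $\lambda$ is often tuned by validation. The same argument covers both situations.

**Corollary 2.** *Let Assumptions 1–3 hold, and let $\lambda>0$ be arbitrary. If the objective value of $\hat{\mathbf w}$ in (3) is within $\varepsilon\ge0$ of the optimal value, then*

$$
\|\hat{\mathbf w}-\bar{\mathbf w}\|_{\rm GTV}\le
\frac{\big(2K\lambda+(L+1)U\sqrt M\big)^2}{4C\lambda(L^2-1)}+\frac{L+1}{L-1}\cdot\frac{\varepsilon}{\lambda}. \tag{10}
$$

The next result, proved in Appendix B, shows that the short proof loses at most a constant factor.

**Proposition 3.** *Let $C,U,K>0$ and $L>1$, and let $M$ be a positive multiple of $3$. There is an instance satisfying Assumptions 1–3 with these constants for which (3), with $\lambda=UL\sqrt M/K$, has a solution obeying*

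$$
\|\hat{\mathbf w}-\bar{\mathbf w}\|_{\rm GTV}\ge\frac{UK\sqrt M}{6C(L-1)}. \tag{11}
$$

## 4 Conclusion

The error bound for GTV minimization follows from one comparison of objective values, one linear identity and one completed square. This argument also gives the correct worst-case growth $1/(L-1)$ as $L$ approaches $1$. The example behind Proposition 3 uses a penalty norm that depends on $L$, so better bounds may hold for a fixed norm such as the Euclidean one.

## A Proof of Theorem 1

Put $\mathbf h:=\hat{\mathbf w}-\bar{\mathbf w}$, and write $a:=\|\mathbf h\|_{\partial\mathcal P}$, $b:=\|\mathbf h\|_{\mathcal E\setminus\partial\mathcal P}$, $x:=\|\mathbf h\|_{\mathcal M}$ and $\Gamma:=U\sqrt M$. Then

$$
\lambda(b-a)\;\overset{\rm(i)}{\le}\;\lambda\big(\|\hat{\mathbf w}\|_{\rm GTV}-\|\bar{\mathbf w}\|_{\rm GTV}\big)\;\overset{\rm(ii)}{\le}\; f(\bar{\mathbf w})-f(\hat{\mathbf w})\;\overset{\rm(iii)}{\le}\;\Gamma x-Cx^2. \tag{12}
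$$

- Step (i) holds because $\bar{\mathbf w}$ is constant on clusters. Adding $\mathbf h$ to it raises the variation within clusters from $0$ to $b$, and by the triangle inequality lowers the variation on $\partial\mathcal P$ by at most $a$.
- Step (ii) is the optimality of $\hat{\mathbf w}$.
- For step (iii), Taylor's theorem with (4) and (6) gives $\mathcal L^{(i)}(\bar{\mathbf w}^{(i)})-\mathcal L^{(i)}(\hat{\mathbf w}^{(i)})\le U\|\mathbf h^{(i)}\|_2-C\|\mathbf h^{(i)}\|_2^2$. Sum over $i\in\mathcal M$ and apply the Cauchy–Schwarz inequality.

By (7) we have $La-b\le Kx$. Since $\lambda=L\Gamma/K$ and $L>1$, the ratio $(L+1)/\lambda$ lies between $K/\Gamma$ and $2K/\Gamma$. Hence

$$
\begin{aligned}
(L-1)\|\mathbf h\|_{\rm GTV}&=2(La-b)+(L+1)(b-a)\\
&\le 2Kx+\frac{L+1}{\lambda}\,(\Gamma x-Cx^2)\\
&\le 4Kx-\frac{KC}{\Gamma}x^2
\;=\;\frac{4K\Gamma}{C}-\frac{KC}{\Gamma}\Big(x-\frac{2\Gamma}{C}\Big)^2\;\le\;\frac{4K\Gamma}{C}.
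\end{aligned} \tag{13}
$$

This is the first inequality in (8). The second holds because $2L/(L-1)>1$. ∎

## B Proofs of the Additional Results

**Proof of Corollary 2.** Step (ii) of (12) now holds up to an additive $\varepsilon$. The first two lines of (13) become

$$
(L-1)\|\mathbf h\|_{\rm GTV}\le px-qx^2+\frac{(L+1)\varepsilon}{\lambda},\qquad
p:=2K+\frac{(L+1)\Gamma}{\lambda},\quad q:=\frac{(L+1)C}{\lambda}.
$$

Since $px-qx^2\le p^2/(4q)$, we obtain (10). ∎

**Proof of Proposition 3.** Set

$$
\alpha:=\frac{K}{L\sqrt M},\qquad \delta:=\frac{U}{4C},\qquad r:=\frac{\delta}{L-1},
$$

so that $r+\delta=Lr$ and $\lambda\alpha=U=4C\delta$. On $\mathbb R^2$, use the norm

$$
\phi(s,t):=\max\{|s|,\ (|s|+|t|)/L\},
$$

which satisfies $\phi(\mathbf v)\le\sqrt2\,\|\mathbf v\|_2$.

The graph consists of $M/3$ disjoint copies of a star with centre $0$ and leaves $1,2,3$. In each star, the edge weights are $A_{01}=A_{02}=L\alpha/2$ and $A_{03}=\alpha$, and the clusters are $\{0,1,2\}$ and $\{3\}$. The training set consists of all leaves. The losses are $\mathcal L^{(i)}(\mathbf v):=C\|\mathbf v-\mathbf y^{(i)}\|_2^2$, where

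$$
\mathbf y^{(0)}=(0,0),\quad \mathbf y^{(1)}=(0,2\delta),\quad \mathbf y^{(2)}=(0,-2\delta),\quad \mathbf y^{(3)}=(Lr+2\delta,0).
$$

*Step 1: the assumptions hold.* Each Hessian equals $2C\mathbf I$. The oracle weights are $\mathbf 0$ on $\{0,1,2\}$ and $\mathbf y^{(3)}$ at node $3$. The gradients in (6) therefore have norm $0$ or $4C\delta=U$.

To check (7), put $\mathbf z:=\mathbf w^{(3)}-(\mathbf w^{(1)}+\mathbf w^{(2)})/2$. The triangle and Cauchy–Schwarz inequalities give

$$
\phi(\mathbf w^{(3)}-\mathbf w^{(0)})\le\tfrac12\phi(\mathbf w^{(1)}-\mathbf w^{(0)})+\tfrac12\phi(\mathbf w^{(2)}-\mathbf w^{(0)})+\phi(\mathbf z),
$$

$$
\phi(\mathbf z)\le\sqrt2\,\|\mathbf z\|_2\le\sqrt3\,\Big(\sum_{i=1}^3\|\mathbf w^{(i)}\|_2^2\Big)^{1/2}.
$$

Multiply by $L\alpha$, sum over the $M/3$ stars, and apply Cauchy–Schwarz again. This yields (7), since $L\alpha\sqrt M=K$.

*Step 2: an exact solution.* Write $\mathbf w^{(i)}=(s_i,t_i)$. By the definition of $\phi$,

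$$
\begin{aligned}
L\phi(\mathbf w^{(1)}-\mathbf w^{(0)})&\ge(s_0-s_1)+(t_1-t_0),\\
L\phi(\mathbf w^{(2)}-\mathbf w^{(0)})&\ge(s_0-s_2)+(t_0-t_2),\\
2\phi(\mathbf w^{(3)}-\mathbf w^{(0)})&\ge2(s_3-s_0).
\end{aligned} \tag{14}
$$

The penalty that one star contributes to (3) is $2C\delta$ times the sum of the left-hand sides. Its total contribution to the objective is therefore at least

$$
C\sum_{i=1}^3\|\mathbf w^{(i)}-\mathbf y^{(i)}\|_2^2+2C\delta\,(-s_1+t_1-s_2-t_2+2s_3).
$$

This quadratic does not involve $\mathbf w^{(0)}$, and it is minimized by

$$
\hat{\mathbf w}^{(1)}=(\delta,\delta),\qquad\hat{\mathbf w}^{(2)}=(\delta,-\delta),\qquad\hat{\mathbf w}^{(3)}=(Lr,0).
$$

Choose $\hat{\mathbf w}^{(0)}:=(Lr,0)$. Since $\phi(-r,\pm\delta)=r$, all three inequalities in (14) are then equalities. Using these weights on every star thus solves (3).

*Step 3: the error.* In each star, the error $\hat{\mathbf w}-\bar{\mathbf w}$ has variation $L\alpha r$ within the cluster $\{0,1,2\}$ and $\alpha(Lr+2\delta)$ on the boundary edge. Summing over the stars gives

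$$
\|\hat{\mathbf w}-\bar{\mathbf w}\|_{\rm GTV}\ge\frac M3\cdot2L\alpha r=\frac{UK\sqrt M}{6C(L-1)},
$$

which is (11). ∎
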